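# THE COST IS UNIFORMITY: ADAPTIVE POLICY SELECTION IN SEMIALGEBRAIC TRANSITION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Singular ties do not prevent oracle-efficient policy selection, but they can prevent it from being uniform. We study finite MDPs with generative samples and a closed semialgebraic transition model, in fixed dimension and at a fixed, known root-$n$ radius $R$. We first show that one rule attains the oracle local minimax regret at every strictly positive center, uniformly on compact subsets of finitely many strata. The previous adaptive theorem concerned equivariant sparse low-rank models and required saturated supports, saturated ranks and transversal ties. We then show that, over any semialgebraic set of centers bounded away from zero probabilities, the least worst-case excess over the oracle converges. Its limit, the adaptation tax, is a supremum of values of Gaussian decision problems. In sparse low-rank models, the local tax at a transversal tie vanishes exactly when two policies are tied and their comparison gradient lies in the lineality space of the tangent cone. The same criterion holds at non-transversal two-way ties when certain small blocks are absent. For a diffuse task with fixed rank $r$ and growing dimension $d$, the limiting local tax lies between $(R-0.34-o(1))\sqrt{2r/d}$ and $R\sqrt{2r/d}$.

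## 1 INTRODUCTION

The cost of a singular tie is a loss of uniformity. Consider a learner who must select a policy when the transition kernel lies within Fisher distance $R/\sqrt n$ of a center $Q$. An oracle is told $Q$. Anonymous (2026), cited below as [RNE], proved for equivariant sparse low-rank models that the oracle's scaled regret tends to the value $\mathfrak R_R(Q)$ of a Gaussian game on the tangent cone at $Q$.

Their main theorem has two halves. A rule that does not know $Q$ attains $\mathfrak R_R(Q)$ on *stable* classes, where support and rank budgets are saturated and ties are transversal, all with fixed margins. In one family of singular examples, no rule matches two oracles that are each told a one-dimensional submodel. The second half uses a different benchmark from the first, as their Remark K.11 notes. It leaves open whether $\mathfrak R_R(Q)$ itself is attainable at singular centers.

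**Headline result: attainment at every positive center.** It is attainable. For any closed semialgebraic model and fixed $R$, one rule attains $\mathfrak R_R(Q)$ at all strictly positive centers (Theorem 3.1). No saturation, transversality or margin is assumed. An obstruction can appear only when efficiency is demanded uniformly across strata, and Theorem 3.2 gives its exact limit on semialgebraic sets of uniformly positive centers:

$$\boxed{\begin{array}{c}\text{any fixed positive center}\ \Longrightarrow\ \text{no adaptation tax},\\ \text{limiting uniform tax}\ =\ \text{largest tax among Gaussian blow-ups}.\end{array}}$$

**Second result: a criterion for the barrier.** In a sparse low-rank model, let $\mathcal E$ be the lineality space of the tangent cone, that is, the largest subspace along which the cone is translation invariant. Call a tie *transversal* if the tied value derivatives are affinely independent on $\mathcal E$. At a strictly positive transversal tie, the local tax vanishes if and only if exactly two policies are tied and their comparison gradient lies in $\mathcal E$ (Theorem 4.1). The theorem also covers many non-transversal ties, including the singular example of [RNE], now measured against the full oracle.

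**Quantitative consequence.** On the diffuse task of [RNE], with $r$ fixed and $d$ and $R$ large, the local tax is nearly the whole regret of tossing a coin (Proposition 4.2).

**Relation to prior work.** The decision problem, the oracle benchmark and the diffuse task come from [RNE]. Local Gaussian treatment choice goes back to Hirano & Porter (2009), and Joo (2025) treats several arms. Song (2014) studies local minimax estimation robustified over the center. Yang & Wu (2026) pass from local to global minimax constants near nonidentification. Section 5 compares these results with ours and credits the tools we borrow.

## 2 STRUCTURED POLICY SELECTION AND THE ADAPTATION TAX

Fix finite sets $\mathcal S,\mathcal A$ with $|\mathcal S|\ge2$, a finite horizon, known rewards and initial law, and a finite policy class $\Pi$. Each value $J^\pi(P)$ is a polynomial in the kernel $P$. Put $J^\star=\max_\pi J^\pi$ and let $\Pi_0(P)$ be the set of maximizers. A *tie* is a kernel with $|\Pi_0(P)|\ge2$.

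The model $\Theta$ is a known closed semialgebraic set of kernels. Its strictly positive part $\Theta_+$ is assumed nonempty. For each $x\in\mathcal S\times\mathcal A$ we observe $n_x$ independent draws from $P(\cdot\mid x)$, independently across rows, with $n=\sum_xn_x$ and $n_x/n\to w_x>0$. Fix $R\in(0,\infty)$ and write $t_n=n^{-1/2}$.

Let $\mathcal H$ be the space of matrices with zero row sums, with Euclidean norm $|\cdot|$. For $Q\in\Theta_+$, define

$$\|u\|_Q^2=\sum_{x,s'}w_x\frac{u(s'\mid x)^2}{Q(s'\mid x)},\qquad \mathcal B_t(Q)=\{P\in\Theta:\|P-Q\|_Q\le Rt\}.$$

Let $\mathbb B_Q$ be the closed unit ball of $\|\cdot\|_Q$. A rule $\delta$ maps data to lotteries on $\Pi$. Set

$$\mathrm{Reg}_n(\delta,P)=\sqrt n\,\mathbb E_P[J^\star(P)-J^{\delta}(P)],\qquad \mathcal R_n(\delta,Q)=\sup_{P\in\mathcal B_{t_n}(Q)}\mathrm{Reg}_n(\delta,P).$$

The oracle risk is $\mathcal O_n(Q)=\inf_\delta\mathcal R_n(\delta,Q)$. The *adaptation tax* on a set $\mathcal P$ of centers is

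$$\boxed{\tau_n(\mathcal P)=\inf_\delta\sup_{Q\in\mathcal P}\big[\mathcal R_n(\delta,Q)-\mathcal O_n(Q)\big].}\tag{1}$$

The learner and the oracle face the same model and the same neighborhoods. Only the knowledge of $Q$ differs.

### 2.1 GAUSSIAN DECISION GAMES

A game is specified by a base $Q\in\Theta_+$ and offsets $a\in[0,\infty]^\Pi$ with $\min_\pi a_\pi=0$. Its actions are $A=\{\pi:a_\pi<\infty\}$. One observes $Z\sim N_Q(\theta)$, the normal law on $\mathcal H$ with mean $\theta$ and identity covariance for $\|\cdot\|_Q$. The loss is

$$L(\theta,\pi)=\max_{\pi'\in A}\big(DJ^{\pi'}_Q[\theta]-a_{\pi'}\big)-\big(DJ^\pi_Q[\theta]-a_\pi\big).$$

For a Borel randomized rule $\delta$, let $\mathrm{Reg}(\delta,\theta)$ be its expected loss. For compact $F\subset\mathcal H$, put

$$\mathrm{Reg}(\delta,F)=\max_{\theta\in F}\mathrm{Reg}(\delta,\theta),\qquad \mathrm{val}(F)=\min_\delta\mathrm{Reg}(\delta,F).$$

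Let $\mathcal K_Q$ be the contingent cone of $\Theta$ at $Q$, the set of limits of $(P_k-Q)/\epsilon_k$ with $P_k\in\Theta$ and $\epsilon_k\downarrow0$. The oracle value is

$$\mathfrak R_R(Q)=\mathrm{val}(\mathcal K_Q\cap R\,\mathbb B_Q),$$

with offsets $0$ on $\Pi_0(Q)$ and $\infty$ elsewhere. This is the value in Theorem 2.4 of [RNE]. That paper retains only the equivariant coordinates of $Z$; the others are independent noise.

### 2.2 SPARSE LOW-RANK GEOMETRY

A *sparse low-rank model* lies in an affine space of row-normalized matrices with direction space $\mathcal H_0\subset\mathcal H$. This affine space has coordinates consisting of a free vector and matrix blocks $B_j$. The model is the set of its kernels with $\operatorname{rank}B_j\le r_j$ and at most $s$ nonzero blocks. We may assume that each $r_j$ is at least one and at most the smaller dimension of $B_j$. The model $\Theta_{G,s,\boldsymbol r}$ of [RNE] has this form.

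Fix $P_0\in\Theta_+$ and put

$$q_j=\operatorname{rank}B_j(P_0),\qquad k_j=r_j-q_j,\qquad I=\{j:q_j=0\},\qquad s_0=s-\#\{j:q_j>0\}.$$

For $H\in\mathcal H_0$, the *corner* $H_j$ is the compression of its $j$th block to the left and right null spaces of $B_j(P_0)$. Denote its size by $m_j\times m_j'$. The tangent cone at $P_0$ is

$$\mathcal K=\big\{H\in\mathcal H_0:\ \operatorname{rank}H_j\le k_j\ \text{for all }j,\quad\#\{j\in I:H_j\ne0\}\le s_0\big\};\tag{2}$$

see Lemma C.3. We distinguish three kinds of corner.

- A corner is *dead* if $k_j=0$, or if $j\in I$ and $s_0=0$.
- A corner that is not dead is *singular* if $k_j<\min(m_j,m_j')$, or if $j\in I$ and $s_0<|I|$.
- A singular corner is *small* if it is $2\times2$ or if $k_j=\min(m_j,m_j')$.

Let $\mathcal V=\operatorname{span}\mathcal K$, the subspace where dead corners vanish. Let $\mathcal E\subset\mathcal V$ be the subspace where singular corners also vanish. It is the lineality space of $\mathcal K$ (Appendix D.3).

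## 3 ADAPTIVE EFFICIENCY AND THE EXACT PRICE OF UNIFORMITY

**Theorem 3.1 (Adaptive attainment at every positive center).** *Let $\Theta$ be closed and semialgebraic, and fix $R$. There are a finite partition of $\Theta_+$ into locally closed semialgebraic strata and one sequence of rules $\widehat\delta_n$ such that, for every compact subset $\mathcal C$ of a stratum,*

$$\boxed{\sup_{Q\in\mathcal C}\big|\mathcal R_n(\widehat\delta_n,Q)-\mathfrak R_R(Q)\big|\longrightarrow0.}\tag{3}$$

*Moreover, $\mathcal O_n\to\mathfrak R_R$ uniformly on $\mathcal C$. In particular, $\widehat\delta_n$ attains the oracle value at every $Q\in\Theta_+$. In a sparse low-rank model, the strata may be taken to be the sets on which all block ranks and $\Pi_0$ are constant.*

The rule depends only on the model, the task, the design and $R$. Every stable class of [RNE] is a finite union of compact subsets of these strata. Hence (3) contains their Theorem 3.1, with one rule serving all choices of margins. It also covers deficient ranks, unused support budgets and ties whose tie set is not a manifold.

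**Limit configurations.** A *limit configuration* of $\mathcal P$ is a tuple $\mathfrak c=(Q,a;F_1,\dots,F_m)$ with $Q\in\Theta_+$ and each $F_i$ compact, obtained as follows. Along a subsequence of $n$, there are centers $Q_{n,1},\dots,Q_{n,m}\in\mathcal P$ such that

$$Q_{n,1}\to Q,\qquad \sqrt n\,(J^\star-J^\pi)(Q_{n,1})\to a_\pi,\qquad \sqrt n\,\big(\mathcal B_{t_n}(Q_{n,i})-Q_{n,1}\big)\to F_i.\tag{4}$$

The last limit is in Hausdorff distance. In the game $(Q,a)$, define

$$\operatorname{tax}(\mathfrak c)=\min_\delta\max_{i\le m}\big[\mathrm{Reg}(\delta,F_i)-\mathrm{val}(F_i)\big].$$

**Theorem 3.2 (Exact uniform tax).** *Let $\Theta$ be closed and semialgebraic. Let $\mathcal P$ be a nonempty semialgebraic set whose closure lies in $\Theta_+$. Then $\tau_n(\mathcal P)$ converges, and*

$$\boxed{\tau(\mathcal P):=\lim_{n\to\infty}\tau_n(\mathcal P)=\sup_{\mathfrak c}\operatorname{tax}(\mathfrak c),}\tag{5}$$

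*where $\mathfrak c$ ranges over the limit configurations of $\mathcal P$. Thus $\tau(\mathcal P)=0$ if and only if, in every configuration, some rule is minimax for all the $F_i$.*

**Rule and proof.** We cover the kernels by balls of radius $M/\sqrt n$ and solve a Gaussian problem on each. We then average the local rules, using tent weights evaluated at the empirical kernel. This gluing costs $O(\sqrt{\log M}/M)$ whatever the shape of the model, and it yields (5).

Within a stratum, the sets $F_i$ are translates of one another along directions that preserve both the cone and the loss. A minimax rule can ignore those directions, so the tax is zero. A diagonal argument then gives (3). Appendices A–C contain the proofs.

**Remark 3.3 (Trajectory data).** Except for the last sentence of Theorem 3.1, these proofs use only multinomial rows, a closed semialgebraic model and polynomial values. They therefore apply to independent episodes from a known behavior policy that gives every action positive probability. Take one row, whose outcomes are the trajectories starting in the support of the initial law. The model is then a polynomial image of $\Theta$, and importance weighting makes each $J^\pi$ linear. Neighborhoods are measured in the Fisher norm of the trajectory law.

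## 4 LOCATION AND SIZE OF THE SINGULARITY BARRIER

In this section $\Theta$ is a sparse low-rank model. Let $\mathcal T$ be the set of ties in $\Theta_+$. The *local tax* at $P_0\in\mathcal T$ is the monotone limit

$$\tau_{\rm loc}(P_0)=\lim_{\epsilon\downarrow0}\tau\big(\{Q\in\mathcal T:|Q-P_0|\le\epsilon\}\big).$$

If $\Pi_0(P_0)=\{\pi^+,\pi^-\}$, put $\ell=\frac12\big(DJ^{\pi^+}_{P_0}-DJ^{\pi^-}_{P_0}\big)$. The *comparison gradient* is the vector $g\in\mathcal V$ with $\ell(\theta)=\langle g,\theta\rangle_{P_0}$ for all $\theta\in\mathcal V$.

**Theorem 4.1 (Criterion for a positive tax).** *Let $P_0$ be a strictly positive tie in a sparse low-rank model, and fix $R>0$.*

1. *If the restrictions $DJ^\pi_{P_0}|_{\mathcal E}$, $\pi\in\Pi_0(P_0)$, have an affine hull of dimension at least two, then $\tau_{\rm loc}(P_0)>0$.*
2. *Suppose exactly two policies are tied. If $g\in\mathcal E$, then $\tau_{\rm loc}(P_0)=0$. The converse holds if $\ell|_{\mathcal E}\ne0$, and also if there is no small corner.*

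*In particular, at a transversal tie,*

$$\boxed{\tau_{\rm loc}(P_0)=0\iff|\Pi_0(P_0)|=2\ \text{ and }\ g\in\mathcal E.}\tag{6}$$

No isotropy or separability of the Fisher metric is required. Part 1 applies even where the model is smooth. This is consistent with the stable theorem of [RNE], because a stable class around a three-way tie omits the adjacent two-way ties.

The example behind Theorem 3.2 of [RNE] has one singular corner, of size $4\times2$ with $k_j=1$, and $g$ is nonzero and orthogonal to $\mathcal E$. Its full oracle value is therefore attained at that center by Theorem 3.1. By Theorem 4.1, no rule matches the oracle uniformly over the surrounding ties.

**Why the criterion is rigid.** Consider a tie at a smooth point of $\mathcal K$, far from the vertex, where the comparison is nondegenerate. The minimax rule there is Bayes for a prior lying almost in the tangent plane. That rule is almost invariant in the normal directions on the *whole* observation space. A common minimax rule must have all these invariances, which forces the efficient comparison direction to be the same at all such ties. Under the hypotheses of part 2, this is possible only if $g\in\mathcal E$. Appendix D gives the proof.

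Let $\Phi$ be the standard normal distribution function and put $c_R=\max_{0\le u\le R}2u\Phi(-u)$. Then $0<c_R<0.34$.

**Proposition 4.2 (Size of the tax).** *Fix $r\ge1$ and $R>0$. For each $d\ge2r$, consider a strictly positive two-way tie $P_0^{(d)}$ in a sparse low-rank model. Suppose that, in Fisher-orthonormal coordinates,*

$$\mathcal K=\mathcal E\oplus\{\Delta\in\mathbb R^{2d\times d}:\operatorname{rank}\Delta\le r\},\qquad g=0\oplus d^{-1/2}\begin{bmatrix}I_d\\0\end{bmatrix}.$$

*Then, with $\omega_d=\sqrt{2r/d}$,*

$$\boxed{R-c_R\le\liminf_{d\to\infty}\frac{\tau_{\rm loc}(P_0^{(d)})}{\omega_d}\le\limsup_{d\to\infty}\frac{\tau_{\rm loc}(P_0^{(d)})}{\omega_d}\le R.}\tag{7}$$

The diffuse task of [RNE, Proposition I.2 and Theorem I.5] satisfies these hypotheses. The upper bound is achieved by a fair coin. The limit in $n$ is taken before the limit in $d$.

## 5 RELATED WORK, SCOPE, AND CONCLUSION

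**Closest antecedents.**

| Earlier work | Result there | Result here |
|---|---|---|
| [RNE], Theorem 3.1 | Attainment on saturated, transversal classes with fixed margins | Attainment at all positive centers of any closed semialgebraic model |
| [RNE], Theorem 3.2 | A positive gap to submodel oracles in one family | An exact limit against the full oracle, and a criterion at transversal ties |
| Hirano & Porter (2009); Joo (2025) | Local minimax treatment rules in regular models | Singular models, with simultaneous minimaxity over centers |
| Song (2014) | Estimation risk robustified over nearby centers | Excess over each center's own oracle risk |
| Yang & Wu (2026) | Global squared-error constants under profile conditions, with estimators blended by ramp weights | Gluing of policy rules for any target risk function, without profile conditions |

**Imported ingredients.** Reducing a uniform statement to drifting sequences is standard; see Andrews & Guggenberger (2010). Smoothing multinomial counts by uniform noise follows Carter (2002). Drton (2009) used the regularity of semialgebraic tangent cones in statistics. Uniform behavior of cones along strata is known geometry (Hironaka, 1969; Mäder & Waas, 2022), and Lemma C.2 is a version of it with a short proof.

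The Schur-complement calculation and the two-point constant $c_R$ appear in [RNE]; for the determinantal cone see also Schneider & Uschmajew (2015). Identifying a minimax selection rule as a unique Bayes rule is classical and is used by Joo (2025). Appendix E uses the second-moment method, as in low-rank detection (Carpentier & Nickl, 2015).

**Interpretation.** Pointwise efficiency can hide losses along moving centers, as it does for Hodges' estimator (Le Cam, 1953). Theorem 3.1 should therefore be read together with Theorems 3.2 and 4.1, which show when such losses are unavoidable. We do not claim that the rule of Theorem 3.1 also minimizes the uniform tax.

**Scope and open directions.** Dimension and radius are fixed, the radius is known, and centers are strictly positive. We prove no convergence rate and no computational bound. Theorem 4.1 leaves two non-transversal cases undecided:

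- two-way ties with $\ell|_{\mathcal E}=0$, $g\ne0$ and a small corner;
- larger ties whose derivatives on $\mathcal E$ are collinear.

Formula (5) applies in both cases, but we have not evaluated it.

**Conclusion.** In semialgebraic transition models, ignorance of a fixed positive center has no first-order cost. The uniform cost is determined by the conflicts among Gaussian minimax rules for neighboring centers.

## A CONVENTIONS, GAUSSIAN GAMES, AND DECISION TRANSFER

Unbounded closed sets are said to converge when their distance functions converge pointwise. Compact sets converge in Hausdorff distance. The nonempty compact subsets of a closed ball form a compact space in this distance.

We use the following standard facts (Bochnak et al., 1998).

- Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic.
- A semialgebraic subset of $\mathbb R$ is a finite union of points and intervals. A bounded semialgebraic function on $(0,1)$ has a limit at $0$.
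- Every semialgebraic set is a finite disjoint union of connected semialgebraic submanifolds.
- A semialgebraic function on such a submanifold is continuous on a dense open subset.
- A semialgebraic subset with empty interior in such a submanifold has smaller dimension, as does its closure.

**Lemma A.1 (Gaussian games).** *Fix a game $(Q,a)$.*

1. *On bounded sets, $\mathrm{Reg}(\delta,\cdot)$ is Lipschitz uniformly in $\delta$. Hence $\mathrm{Reg}(\delta,F)$ and $\mathrm{val}(F)$ are Lipschitz in $F$ among subsets of a bounded set.*
2. *Rules modulo null sets form a weak-$*$ compact set, on which $\mathrm{Reg}(\cdot,F)$ is lower semicontinuous. The minima defining $\mathrm{val}$ and $\operatorname{tax}$ are attained.*
3. *Each compact $F$ has a least favorable prior. Every minimax rule is Bayes for it and has regret $\mathrm{val}(F)$ on its support.*

*Proof.* We have $\mathrm{Reg}(\delta,\theta)=\sum_\pi L(\theta,\pi)\,\mathbb E_\theta\delta_\pi(Z)$. The loss is locally Lipschitz, and $\theta\mapsto N_Q(\theta)$ is Lipschitz in total variation. This proves part 1.

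Rules form a bounded weak-$*$ closed subset of $(L^\infty)^A$, and each $\mathrm{Reg}(\cdot,\theta)$ is weak-$*$ continuous. This proves part 2.

Average regret is affine and separately continuous on the compact convex sets of rules and priors. Sion's (1958) theorem therefore gives a saddle point. Continuity in $\theta$ gives the statement about the support. ∎

**Lemma A.2 (Two-sided transfer).** *Suppose that, along a subsequence, $Q_n\to Q\in\Theta_+$ and $\sqrt n(J^\star-J^\pi)(Q_n)\to a_\pi$. Fix $M$ and put $\theta_n(P)=\sqrt n(P-Q_n)$. There is $\epsilon_n\to0$ such that the following hold simultaneously for all kernels with $|\theta_n(P)|\le M$.*

1. *Every Gaussian rule $\delta$ yields a data rule $\delta_n$ with $\mathrm{Reg}_n(\delta_n,P)\le\mathrm{Reg}(\delta,\theta_n(P))+\epsilon_n$.*
2. *Every data rule $\delta_n$ yields a Gaussian rule $\delta$ with $\mathrm{Reg}(\delta,\theta_n(P))\le\mathrm{Reg}_n(\delta_n,P)+\epsilon_n$.*

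*Proof.* Taylor's theorem gives, uniformly,

$$\sqrt n\big(J^\pi(P)-J^\star(Q_n)\big)=DJ_Q^\pi[\theta_n(P)]-\sqrt n(J^\star-J^\pi)(Q_n)+o(1).$$

For large $n$, each policy outside $A$ is thus worse throughout the ball than a fixed policy in $A$, and may be replaced by it. On $A$, the scaled regret is bounded and equals $L(\theta_n(P),\pi)+o(1)$.

The empirical kernel $\widehat P$ is sufficient and takes values in an affine lattice. Let $U_n$ be independent and uniform on a fundamental cell of that lattice, of diameter $O(1/n)$. Put $Z_n=\sqrt n(\widehat P+U_n-Q_n)$. Rounding $Z_n$ recovers $\widehat P$.

Take any sequence $P_n$ in the balls. By the multinomial local limit theorem, that is, by Stirling's formula, the density of $Z_n-\theta_n(P_n)$ under $P_n$ converges pointwise to that of $N_Q(0)$. Scheffé's lemma gives convergence in total variation. Since $P_n$ was arbitrary,

$$\sup_{|\theta_n(P)|\le M}\mathrm{TV}\big(\mathrm{Law}_P(Z_n),N_Q(\theta_n(P))\big)\to0.$$

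For part 1, apply $\delta$ to $Z_n$. For part 2, use sufficiency to write $\delta_n$ as a function of $\widehat P$, and compose it with rounding. At infeasible lattice points choose any action in $A$. ∎

In particular, if the sets $F_n=\sqrt n(\mathcal B_{t_n}(Q_n')-Q_n)$ stay in a fixed ball, then

$$\mathcal O_n(Q_n')=\mathrm{val}(F_n)+o(1),\tag{8}$$

uniformly over such centers $Q_n'$.

## B GLUING AND THE EXACT UNIFORM TAX

### B.1 A LOCAL-TO-GLOBAL INEQUALITY

**Lemma B.1 (Gluing).** *There is a constant $C$, depending only on the task and $w$, such that the following holds for all large $n$ and all $M\ge2$. Let $b$ be any real function on a set $\Theta'$ of kernels. Suppose that each closed Euclidean ball of radius $M/\sqrt n$ has a rule with $\mathrm{Reg}_n\le b$ on its intersection with $\Theta'$. Then one rule satisfies*

$$\mathrm{Reg}_n(\delta,P)\le b(P)+C\frac{\sqrt{\log M}}M\qquad(P\in\Theta').$$

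*Proof.* Let $D=\dim\mathcal H$. In orthonormal coordinates on the affine hull of the kernels, take the grid of mesh $h=M/\sqrt{Dn}$. For each node $y$, put

$$\chi_y(P)=\prod_{i\le D}\big(1-|P_i-y_i|/h\big)_+.$$

These functions sum to one, and $\chi_y$ is supported in the ball of radius $M/\sqrt n$ about $y$. Changing one coordinate at a time gives

$$\sum_y|\chi_y(P)-\chi_y(P')|\le\frac{2D\sqrt n}M|P-P'|.\tag{9}$$

Only finitely many of them are nonzero on kernels. Let $\delta_y$ be the rule for the ball about $y$.

Put $\xi=\sqrt n|\widehat P-P|$. Hoeffding's inequality gives $\Pr_P(\xi>u)\le C_1e^{-c_1u^2}$, uniformly in $P$ and large $n$. Let $L_0$ be a common Lipschitz constant of the $J^\pi$ on kernels. Let $\widehat\pi\in\Pi_0(\widehat P)$. Its scaled regret is at most $2L_0\xi$.

Fix $\Lambda\ge1$. Define $\delta_y'$ from $\delta_y$ by replacing a selected policy $\pi$ with $\widehat\pi$ whenever $\sqrt n(J^\star-J^\pi)(\widehat P)>2L_0\Lambda$. When $\xi\le\Lambda$, this replacement cannot decrease the true value. Therefore

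$$\mathrm{Reg}_n(\delta_y',P)\le\mathrm{Reg}_n(\delta_y,P)+2L_0\,\mathbb E[\xi\mathbf 1_{\xi>\Lambda}].$$

Also, on every sample the scaled regret of $\delta_y'$ is at most $2L_0(\Lambda+\xi)$.

Set $\delta=\sum_y\chi_y(\widehat P)\delta_y'$. Regret is linear in the lottery, so (9) yields

$$\mathrm{Reg}_n(\delta,P)\le\sum_y\chi_y(P)\,\mathrm{Reg}_n(\delta_y',P)+\frac{4DL_0}M\mathbb E[\xi(\Lambda+\xi)].$$

If $\chi_y(P)>0$, then $\mathrm{Reg}_n(\delta_y,P)\le b(P)$. Taking $\Lambda$ to be a large constant multiple of $\sqrt{\log M}$ completes the proof. ∎

### B.2 REDUCTION TO FINITE CONFIGURATIONS

Configurations of a sequence $(\mathcal P_n)$ are defined by (4), with $Q_{n,i}\in\mathcal P_n$.

**Proposition B.2.** *If the $\mathcal P_n$ are nonempty subsets of one compact subset of $\Theta_+$, then*

$$\limsup_n\tau_n(\mathcal P_n)=\sup_{\mathfrak c}\operatorname{tax}(\mathfrak c).$$

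*Along any subsequence realizing $\mathfrak c$, we have $\liminf\tau_n(\mathcal P_n)\ge\operatorname{tax}(\mathfrak c)$.*

*Proof.* **Lower bound.** Along a realizing subsequence, (8) and Lemma A.1 give $\mathcal O_n(Q_{n,i})\to\mathrm{val}(F_i)$. By Lemma A.2, every data rule has a Gaussian counterpart satisfying $\mathrm{Reg}(\delta,F_i)\le\mathcal R_n(\delta_n,Q_{n,i})+o(1)$ for all $i$. The error does not depend on the rule. Hence $\tau_n(\mathcal P_n)\ge\operatorname{tax}(\mathfrak c)-o(1)$.

**Localization.** Each $\mathcal B_{t_n}(Q)$ lies within Euclidean distance $R_1/\sqrt n$ of $Q$, where $R_1=R/\sqrt{\min_xw_x}$. Fix $M\ge2$. Let $\tau_n^M$ be the supremum of $\tau_n(\mathcal P')$ over nonempty $\mathcal P'\subset\mathcal P_n$ of diameter at most $2(M+R_1)/\sqrt n$. On the union of the neighborhoods of the centers in $\mathcal P_n$, define

$$b(P)=\inf\{\mathcal O_n(Q):Q\in\mathcal P_n,\ P\in\mathcal B_{t_n}(Q)\}+\tau_n^M+1/n.$$

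The centers whose neighborhoods meet a given ball of radius $M/\sqrt n$ form a set of at most the stated diameter. Lemma B.1 therefore applies and gives

$$\tau_n(\mathcal P_n)\le\tau_n^M+1/n+C\sqrt{\log M}/M.\tag{10}$$

**Finite reduction.** Choose a subsequence and admissible sets $\mathcal P_n'$ with $\tau_n(\mathcal P_n')\to\limsup_n\tau_n^M$. Pick $Q_{n,1}\in\mathcal P_n'$. Pass to a further subsequence on which $Q_{n,1}$ and its offsets converge. This fixes a game $(Q,a)$.

The sets $\sqrt n(\mathcal B_{t_n}(Q')-Q_{n,1})$, $Q'\in\mathcal P_n'$, lie in a fixed ball. Let $C_2$ be the Lipschitz constant of Lemma A.1 on that ball. Given $\epsilon>0$, choose $Q_{n,2},\dots,Q_{n,m}\in\mathcal P_n'$ whose sets form an $\epsilon$-net of this family. By total boundedness, $m$ can be taken independent of $n$. A further subsequence gives a configuration $\mathfrak c$.

Transfer a rule attaining $\operatorname{tax}(\mathfrak c)$ by Lemma A.2. Using (8), its excess over the oracle at every $Q'\in\mathcal P_n'$ is at most $\operatorname{tax}(\mathfrak c)+2C_2\epsilon+o(1)$. Letting $\epsilon\downarrow0$ gives $\limsup_n\tau_n^M\le\sup_{\mathfrak c}\operatorname{tax}(\mathfrak c)$. Now let $M\to\infty$ in (10). ∎

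### B.3 PROOF OF THEOREM 3.2

By Proposition B.2, it suffices to realize every configuration along the full sequence.

Fix $\mathfrak c$ and $\epsilon>0$. Choose finite sets $F_i'$ within Hausdorff distance $\epsilon$ of $F_i$. Consider the set of $t>0$ for which there are $Q_1,\dots,Q_m\in\mathcal P$ such that:

- $|Q_1-Q|<\epsilon$;
- $(J^\star-J^\pi)(Q_1)/t$ is within $\epsilon$ of $a_\pi$ if $a_\pi<\infty$, and exceeds $1/\epsilon$ otherwise;
- each $(\mathcal B_t(Q_i)-Q_1)/t$ is within Hausdorff distance $2\epsilon$ of $F_i'$.

This set is semialgebraic and accumulates at $0$, so it contains an interval $(0,t_\epsilon)$. Letting $\epsilon$ decrease slowly with $n$ realizes $\mathfrak c$ along all $n$. This proves (5). The last assertion follows because the minimum defining $\operatorname{tax}(\mathfrak c)$ is attained. ∎

## C ADAPTIVE ATTAINMENT ON CONICAL STRATA

Call $\Sigma\subset\Theta_+$ *conical* if $\Pi_0$ is constant on $\Sigma$ and

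$$(\Theta-Q_k)/\epsilon_k\longrightarrow\mathcal K_Q\qquad\text{whenever }Q_k\to Q\text{ within }\Sigma\text{ and }\epsilon_k\downarrow0.\tag{11}$$

Subsets of conical sets are conical. The points of a cone in an open ball about the origin are dense in its intersection with the closed ball. Hence (11) implies

$$(\mathcal B_{\epsilon_k}(Q_k)-Q_k)/\epsilon_k\longrightarrow\mathcal K_Q\cap R\,\mathbb B_Q.\tag{12}$$

### C.1 ABSENCE OF A TAX WITHIN STRATA

**Lemma C.1.** *If $\mathcal P$ is a nonempty finite union of disjoint compact conical sets, then $\tau_n(\mathcal P)\to0$ and $\mathcal O_n\to\mathfrak R_R$ uniformly on $\mathcal P$.*

*Proof.* Take a configuration. Its centers all tend to $Q$, so they eventually lie in the piece containing $Q$. The offsets are therefore $0$ on $\Pi_0(Q)$ and $\infty$ elsewhere. Along a subsequence, $c_i=\lim\sqrt n(Q_{n,i}-Q_{n,1})$ exists. By (12),

$$F_1=\mathcal K_Q\cap R\,\mathbb B_Q,\qquad F_i=c_i+F_1.$$

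Applying (11) at both $Q_{n,1}$ and $Q_{n,i}$ gives $\mathcal K_Q=\mathcal K_Q+c_i$. Since $\mathcal K_Q$ is a cone, it is invariant under $W=\operatorname{span}\{c_i\}$. The policies of $\Pi_0(Q)$ are tied at both centers, so $DJ^\pi_Q[c_i]$ is the same for all of them. Thus the loss is also $W$-invariant, and $\mathrm{val}(F_i)=\mathrm{val}(F_1)$.

Let $p$ be the Fisher-orthogonal projection onto $W^\perp$. Then $pF_i=pF_1\subset F_1$. Let $\delta$ be minimax for $F_1$ and define $\bar\delta(z)=\mathbb E\,\delta(pz+\zeta)$, where $\zeta$ is standard normal on $W$. Then $\mathrm{Reg}(\bar\delta,\theta)=\mathrm{Reg}(\delta,p\theta)$ for all $\theta$. So $\bar\delta$ is minimax for every $F_i$, and Proposition B.2 gives $\tau_n(\mathcal P)\to0$.

By (8) and (12), $\mathcal O_n(Q_n)\to\mathfrak R_R(Q)$ along every subsequence on which $Q_n\to Q$ in $\mathcal P$. On a compact set, this implies continuity of the limit and uniform convergence. ∎

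### C.2 EXISTENCE OF CONICAL PARTITIONS

**Lemma C.2.** *Every semialgebraic $\Sigma\subset\Theta_+$ is a finite disjoint union of locally closed semialgebraic conical sets.*

*Proof.* We induct on dimension. After subdividing, assume that $\Sigma$ is a connected submanifold on which $\Pi_0$ is constant. Put

$$f_z(Q,t)=\operatorname{dist}\big(z,(\Theta-Q)/t\big)\in[0,|z|].$$

This function is semialgebraic, so it has a limit $f_z(Q,0)$ as $t\downarrow0$. Its lower limit is $\operatorname{dist}(z,\mathcal K_Q)$ by the definition of the contingent cone. Hence $f_z(Q,0)=\operatorname{dist}(z,\mathcal K_Q)$.

Call $Q$ *good* if every $f_z$ is continuous at $(Q,0)$ relative to $\Sigma\times[0,1)$. The good set is semialgebraic and satisfies (11). For an integer $l\ge1$, define the positive semialgebraic function

$$\eta_{z,l}(Q)=\sup\{\eta\le1:|f_z(Q,t)-f_z(Q,0)|\le1/l\ \text{ for all }0<t<\eta\}.$$

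Both $\eta_{z,l}$ and $f_z(\cdot,0)$ are continuous on a dense open subset of $\Sigma$. By Baire's theorem, there is a dense set of points at which they are continuous for all $l$ and all $z$ in a countable dense set. Such points are good, because $f_z$ is 1-Lipschitz in $z$.

The bad set thus has empty interior, so its closure has smaller dimension than $\Sigma$. Removing that closure leaves a locally closed conical set. Apply the induction hypothesis to the remainder. In dimension zero the bad set is empty. ∎

**Lemma C.3 (Sparse low-rank chart).** *In a sparse low-rank model, each $P_0\in\Theta_+$ has a neighborhood with a smooth diffeomorphism $\Psi$ onto a neighborhood of $0$ in $\mathcal H$. It satisfies $\Psi(P_0)=0$ and $D\Psi(P_0)=\mathrm{id}$, and it maps $\Theta$ locally onto the cone (2). The sets on which block ranks and $\Pi_0$ are constant are locally closed and conical.*

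*Proof.* Choose orthonormal bases with $B_j(P_0)=\operatorname{diag}(A_0,0)$, where $A_0$ is invertible of size $q_j$. Near $P_0$,

$$\operatorname{rank}\begin{bmatrix}A&B\\C&D\end{bmatrix}=q_j+\operatorname{rank}(D-CA^{-1}B).$$

In each block, replace $D$ by $D-CA^{-1}B$. Keep all other coordinates, including those along a complement of $\mathcal H_0$, and subtract $P_0$. This defines $\Psi$. Positivity, and the nonvanishing of blocks with $q_j>0$, persist near $P_0$. The remaining constraints are exactly those in (2).

Since $\Psi$ is continuously differentiable,

$$\Psi(P)-\Psi(P')=P-P'+o(|P-P'|)\qquad(P,P'\to P_0).\tag{13}$$

If $Q_k\to P_0$ in $\Theta$ has the same block ranks as $P_0$, then all corners of $\Psi(Q_k)$ vanish. Hence $\mathcal K-\Psi(Q_k)=\mathcal K$, and (13) gives $(\Theta-Q_k)/\epsilon_k\to\mathcal K$. Taking $Q_k=P_0$ identifies $\mathcal K$ with the contingent cone. Finally, fixed rank and fixed $\Pi_0$ are locally closed conditions. ∎

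### C.3 PROOF OF THEOREM 3.1

Partition $\Theta_+$ by Lemma C.2, or by Lemma C.3 in the sparse low-rank case. Each stratum is locally compact. It therefore has an increasing sequence of nonempty compact subsets that eventually contains any given compact subset. Let $\mathcal P^{(k)}$ be the union, over the strata, of the $k$th sets.

Lemma C.1 applies to each $\mathcal P^{(k)}$. Choose $k(n)\to\infty$ so slowly that

$$\tau_n(\mathcal P^{(k(n))})\to0,\qquad\sup_{\mathcal P^{(k(n))}}|\mathcal O_n-\mathfrak R_R|\to0.$$

Let $\widehat\delta_n$ attain the infimum defining $\tau_n(\mathcal P^{(k(n))})$ within $1/n$. Then $\mathcal R_n(\widehat\delta_n,\cdot)-\mathcal O_n$ is nonnegative and tends to zero uniformly on $\mathcal P^{(k(n))}$. Every compact subset of a stratum eventually lies in this set. ∎

## D RIGIDITY OF COMMON MINIMAX RULES

Throughout, norms, balls and projections use the Fisher metric at $P_0$, and $\mathbb B=\mathbb B_{P_0}$. A *tie configuration* is a configuration of $\mathcal T$ with base $P_0$. We have

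$$\tau_{\rm loc}(P_0)=\sup\{\operatorname{tax}(\mathfrak c):\mathfrak c\text{ a tie configuration}\}.\tag{14}$$

Indeed, a tie configuration is a configuration of the ties in every neighborhood of $P_0$, which gives one inequality. For the other, apply Proposition B.2 to the ties within distance $\epsilon_n$ of $P_0$. Here $\epsilon_n\downarrow0$ is chosen so slowly that their tax tends to $\tau_{\rm loc}(P_0)$.

### D.1 THREE OR MORE POLICIES

*Proof of Theorem 4.1, part 1.* Let $\mathfrak G$ be the convex hull of the tied derivatives restricted to $\mathcal E$. For a facet $\mathfrak f$ of $\mathfrak G$, let $A_{\mathfrak f}$ be the set of tied policies whose restricted derivative lies in $\mathfrak f$. Fix $\pi_{\mathfrak f}\in A_{\mathfrak f}$ and choose $x\in\mathcal E$ exposing $\mathfrak f$. After scaling up $x$,

$$DJ^{\pi_{\mathfrak f}}_{P_0}[\theta]>DJ^\pi_{P_0}[\theta]\qquad\big(\|\theta-x\|\le R+1,\ \pi\in\Pi_0(P_0)\setminus A_{\mathfrak f}\big).\tag{15}$$

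Since $\dim\mathfrak G\ge2$, the facet has at least two vertices. There are therefore $x',x''\in\mathcal E$, within distance one of $x$, that expose different vertices of $\mathfrak G$.

For large $n$, the endpoints of the path $\Psi^{-1}(t_n[x',x''])\subset\Theta$ have disjoint sets of optimal policies. The path must contain a tie, since an optimal policy that was unique throughout would be locally constant.

Take one such tie for each facet, together with $Q_{n,1}=P_0$. A subsequence gives a tie configuration with sets $F_{\mathfrak f}\subset x+(R+1)\mathbb B$, where $x$ depends on $\mathfrak f$.

A minimax rule for $F_{\mathfrak f}$ uses only $A_{\mathfrak f}$, almost everywhere. Otherwise, by (15), moving the remaining mass to $\pi_{\mathfrak f}$ would strictly lower the continuous risk at every point of this compact set. The facets of a polytope have empty intersection, so $\bigcap_{\mathfrak f}A_{\mathfrak f}=\varnothing$. No common minimax rule exists, and (14) is positive. ∎

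### D.2 TWO POLICIES

Now let $\Pi_0(P_0)=\{\pi^+,\pi^-\}$. Near $P_0$, the ties are exactly the zeros of $J^{\pi^+}-J^{\pi^-}$ in $\Theta$. In every tie configuration, the loss is $2|\ell(\theta)|$ for the wrong choice and zero otherwise. We identify a rule with its probability of choosing $\pi^+$.

**Lemma D.1 (Flat games).** *Let $\gamma\ne0$ and $\langle\gamma,c\rangle=0$. Suppose the compact set $F\subset c+R\,\mathbb B$ contains the segment $c+[-R,R]\gamma/\|\gamma\|$, and $\ell=\langle\gamma,\cdot\rangle$ on $F$. Then $\mathrm{val}(F)=c_R\|\gamma\|$, and $\mathbf 1\{\langle\gamma,z\rangle>0\}$ is the unique minimax rule up to null sets.*

*Proof.* The risk of this rule is $2|\ell(\theta)|\Phi(-|\ell(\theta)|/\|\gamma\|)\le c_R\|\gamma\|$. Let $u_R>0$ attain $c_R$. The rule is the unique Bayes rule for the uniform prior on $c\pm u_R\gamma/\|\gamma\|$, and its Bayes risk is $c_R\|\gamma\|$. ∎

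*Proof that $g\in\mathcal E$ implies zero tax.* In a tie configuration, pass to a subsequence on which $c_i=\lim\sqrt n(Q_{n,i}-Q_{n,1})$ exists. Both centers are ties, so $\ell(c_i)=0$. By (13), $c_i\in F_i\subset\mathcal V\cap(c_i+R\,\mathbb B)$.

If $g=0$, all losses vanish. Otherwise $\Psi(Q_{n,i})+t_nu\,g/\|g\|\in\mathcal K$ for every real $u$, because $g\in\mathcal E$. By (13) and closedness, $F_i$ contains $c_i+[-R,R]g/\|g\|$. Lemma D.1 gives the same minimax rule for all $i$. ∎

**Simple ties.** Call $X\in\mathcal K$ *regular* if each singular corner has rank exactly $k_j$, with one exception: when $0<s_0<|I|$, exactly $s_0$ of the corners in $I$ have rank $k_j$ and the others in $I$ vanish. Near a regular point, $\mathcal K$ is a manifold with tangent space

$$\mathcal L_X=\mathcal E\oplus\bigoplus_{j\text{ singular},\,X_j\ne0}\mathcal L(X_j),\qquad\mathcal L(Y)=\{H:H(\ker Y)\subset\operatorname{im}Y\}.$$

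The sum need not be orthogonal. A *simple tie* is a regular $X$ with $\ell(X)=0$ and $\ell|_{\mathcal L_X}\ne0$. Let $g_X\ne0$ be the projection of $g$ onto $\mathcal L_X$. Positive multiples of a simple tie are simple ties.

**Lemma D.2 (Realization).** *Given countably many simple ties $X$, there are compact sets $F(X)$ with*

$$\{\theta\in\mathcal K:\|\theta-X\|<R\}\subset F(X)\subset\{\theta\in\mathcal K:\|\theta-X\|\le R\},\tag{16}$$

*such that every finite subfamily belongs to a tie configuration.*

*Proof.* Every neighborhood of $X$ contains a curve in $\mathcal K$ whose endpoints give opposite signs to $\ell$. Moreover,

$$\sqrt n\,(J^{\pi^+}-J^{\pi^-})\big(\Psi^{-1}(t_n\theta)\big)\to2\ell(\theta)$$

locally uniformly. The intermediate value theorem thus supplies ties $Q_n(X)$ with $\sqrt n(Q_n(X)-P_0)\to X$.

Choose a diagonal subsequence on which all the sets $\sqrt n(\mathcal B_{t_n}(Q_n(X))-P_0)$ converge, and take $P_0$ as the first center. Since $\sqrt n(\Theta-P_0)\to\mathcal K$, the limits satisfy (16). ∎

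**Proposition D.3 (Rigidity).** *If $\tau_{\rm loc}(P_0)=0$, then $g_X$ is the same at all simple ties $X$.*

*Proof.* Fix simple ties $X$ and $X'$. Apply Lemma D.2 to $\lambda X$ and $\lambda X'$ for $\lambda\in\mathbb N$. By (14), each finite subfamily has a common minimax rule. By weak-$*$ compactness, one rule $\delta$ is minimax for the whole family.

Put $F_\lambda=F(\lambda X)$ and $v_\lambda=\mathrm{val}(F_\lambda)$. Since $\mathcal K-\lambda X=\lambda(\mathcal K-X)\to\mathcal L_X$, (16) shows that the Hausdorff distance $\epsilon_\lambda$ between $F_\lambda-\lambda X$ and $\mathcal L_X\cap R\,\mathbb B$ tends to zero. Translation by $\lambda X$ preserves the loss. Lemmas A.1 and D.1 therefore give $v_\lambda\to c_R\|g_X\|>0$. Take $\lambda$ large enough that $v_\lambda>0$.

**Step 1: $\delta$ is invariant under $\mathcal L_X^\perp$.** Let $\nu$ be least favorable for $F_\lambda$. On its support,

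$$v_\lambda=\mathrm{Reg}(\delta,\theta)\le2|\ell(\theta)|.$$

Both signs of $\ell$ occur there, since the Bayes risk is positive. Define

$$f^\pm(z)=\int\max\{\pm\ell(\theta),0\}\,e^{\langle\theta,z\rangle-\|\theta\|^2/2}\,\nu(d\theta),\qquad h=\log f^+-\log f^-.$$

Then $\nabla h(z)=\mu^+(z)-\mu^-(z)$, where $\mu^\pm(z)$ is a weighted mean of points of $F_\lambda$ with $\pm\ell\ge v_\lambda/2$. For every $z$ and every unit vector $e\perp\mathcal L_X$, it follows that

$$\langle\nabla h(z),g\rangle\ge v_\lambda,\qquad|\langle\nabla h(z),e\rangle|\le2\epsilon_\lambda.\tag{17}$$

By the first inequality, $\{h=0\}$ is a null set. Since $\delta$ is Bayes for $\nu$, it equals $\mathbf 1\{h>0\}$ almost everywhere.

By (17), $h$ is nondecreasing in the direction $e+\eta_\lambda g$, where $\eta_\lambda=2\epsilon_\lambda/v_\lambda$. Thus, for each $u>0$,

$$\delta(\cdot+ue+u\eta_\lambda g)\ge\delta\quad\text{almost everywhere}.$$

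The rule $\delta$ does not depend on $\lambda$, and $\eta_\lambda\to0$. Translation is continuous in $L^1_{\rm loc}$, so $\delta(\cdot+ue)\ge\delta$ almost everywhere. Applying the same argument to $-e$ gives equality. Likewise, $\delta$ is invariant under $\mathcal L_{X'}^\perp$.

**Step 2: identification of the direction.** The rule $\delta(\lambda X+\cdot)$ is minimax for $F_\lambda-\lambda X$ and invariant under $\mathcal L_{X'}^\perp$. Any weak-$*$ limit point as $\lambda\to\infty$ retains this invariance. By Lemma A.1, it is minimax for $\mathcal L_X\cap R\,\mathbb B$. By Lemma D.1, it equals $\mathbf 1\{\langle g_X,z\rangle>0\}$. Hence $g_X\in\mathcal L_{X'}$.

Symmetrically, $g_{X'}\in\mathcal L_X$. Both vectors lie in $\mathcal L_X\cap\mathcal L_{X'}$, so both equal the projection of $g$ onto that intersection. ∎

### D.3 DETERMINANTAL ALGEBRA

We first record that

$$\bigcap_{X\text{ regular}}\mathcal L_X=\mathcal E,\qquad\sum_{X\text{ regular}}\mathcal L_X=\mathcal V.\tag{18}$$

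For the first identity, consider a singular corner with $k_j<\min(m_j,m_j')$. Given nonzero vectors $\alpha,\beta$, some rank-$k_j$ matrix $Y$ satisfies $\alpha^\top Y=0$ and $Y\beta=0$. Every $H\in\mathcal L(Y)$ then has $\alpha^\top H\beta=0$. Any other singular corner vanishes at some regular point.

For the second identity, each singular corner can be set to any rank-$k_j$ matrix $Y$ at a regular point. We have $Y\in\mathcal L(Y)$, and such matrices span the corner.

A subspace that leaves $\mathcal K$ invariant lies in every $\mathcal L_X$. So (18) also shows that $\mathcal E$ is the lineality space.

**Lemma D.4.** *Let $1\le k<\min(m,m')$ and $\max(m,m')\ge3$, and let $\Gamma\in\mathbb R^{m\times m'}$ be nonzero. Let $\mathcal N$ be the set of rank-$k$ matrices $Y$ such that $\langle\Gamma,Y\rangle_{\rm F}=0$ and $\langle\Gamma,\cdot\rangle_{\rm F}$ is nonzero on $\mathcal L(Y)$. Then $\mathcal N\ne\varnothing$ and $\bigcap_{Y\in\mathcal N}\mathcal L(Y)=\{0\}$.*

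*Proof.* Orthogonality in this proof is Euclidean. After transposing if necessary, $m'\ge3$. Take nonzero $\beta\in\mathbb R^{m'}$ and nonzero $\alpha\in\mathbb R^m$ with $\operatorname{im}\Gamma\not\subset\mathbb R\alpha$. The latter condition excludes at most one line. Choose $u\perp\alpha$ with $\Gamma^\top u\ne0$.

If $k=1$, let $Y=uv^\top$, where $v\ne0$ is orthogonal to both $\beta$ and $\Gamma^\top u$.

If $k\ge2$, choose $k$-dimensional subspaces of $\alpha^\perp$ and $\beta^\perp$, the first containing $u$. The singular value decomposition gives bases $(u_i)$ and $(v_i)$ of them with $u_i^\top\Gamma v_l=0$ for $i\ne l$. Let $Y=\sum_iu_iv_{i+1}^\top$, with indices taken modulo $k$.

In both cases $Y$ has rank $k$ and is orthogonal to $\Gamma$. The matrix $u(\Gamma^\top u)^\top$ lies in $\mathcal L(Y)$ and pairs positively with $\Gamma$. So $Y\in\mathcal N$. Every $H\in\mathcal L(Y)$ satisfies $\alpha^\top H\beta=0$. The admissible $\alpha$ span $\mathbb R^m$ and $\beta$ is arbitrary, which proves the claim. ∎

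*Proof of the converse in Theorem 4.1, part 2.* Suppose $\tau_{\rm loc}(P_0)=0$. If $g=0$, there is nothing to prove, so assume $g\ne0$.

First let $\ell|_{\mathcal E}\ne0$. Every regular point can be moved along $\mathcal E$ to a simple tie without changing its tangent space. By Proposition D.3, the vectors $g_X$ have a common value $g_*$. It lies in every $\mathcal L_X$, and $g-g_*$ is orthogonal to every $\mathcal L_X$. Now (18) gives $g=g_*\in\mathcal E$.

Next let $\ell|_{\mathcal E}=0$, with no small corner. On $\mathcal V$ we can write $\ell(H)=\sum_j\langle\Gamma_j,H_j\rangle_{\rm F}$, the sum running over singular corners. Some $\Gamma_j$ is nonzero. Fix any such $j$ and any $Y$ in the set $\mathcal N$ of Lemma D.4 for $\Gamma_j$.

Complete $Y$ to a regular point, filling each other occupied singular corner $l$ with a rank-$k_l$ matrix orthogonal to $\Gamma_l$. Lemma D.4 provides one if $\Gamma_l\ne0$, and otherwise any will do. The result is a simple tie.

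The common value $g_*$ therefore exists and has $j$th corner in $\mathcal L(Y)$ for every $Y\in\mathcal N$. By Lemma D.4, that corner is zero. This holds whenever $\Gamma_j\ne0$, so $\ell(g_*)=0$. But $\ell(g_*)=\|g_*\|^2>0$, a contradiction.

Finally, a transversal tie of three or more policies satisfies the hypothesis of part 1, and a transversal two-way tie has $\ell|_{\mathcal E}\ne0$. This proves (6). ∎

## E THE TAX IN THE DIFFUSE FAMILY

*Proof of Proposition 4.2.* Write $\omega=\omega_d$, and use the notation of Appendix D.2.

**Upper bound.** In a tie configuration, let $\theta\in F_i$. By (13), $\theta-c_i$ is a limit of differences of two points of $\mathcal K$. Its matrix part thus has rank at most $2r$ and Frobenius norm at most $R$, so its nuclear norm is at most $R\sqrt{2r}$. Hence $|\ell(\theta)|\le R\omega$. A fair coin has regret $|\ell(\theta)|$, and (14) gives $\tau_{\rm loc}\le R\omega$.

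**Oracle values.** Let $W=[U\ V]$ be a $d\times2r$ matrix with orthonormal columns, where $U$ and $V$ have $r$ columns each. Regard $d\times d$ matrices as $2d\times d$ by adding zero rows. Then $X=UV^\top$ is a simple tie, with

$$g_X=d^{-1/2}(UU^\top+VV^\top),\qquad\|g_X\|=\omega.$$

Fix $\lambda>2R$ and let $\theta\in F(\lambda X)$. Relative to the singular subspaces of $X$, its matrix part has blocks $\lambda I+A,B,C,D$. The rank constraint gives $D=C(\lambda I+A)^{-1}B$. The nuclear norm of $D$ is therefore at most

$$\frac{\|C\|_{\rm F}\|B\|_{\rm F}}{\lambda-R}\le\frac{R^2}\lambda.$$

Since $g$ has operator norm $d^{-1/2}\le\omega$, we obtain $|\ell(\theta)-\langle g_X,\theta\rangle|\le\omega R^2/\lambda$. The rule $\mathbf 1\{\langle g_X,z\rangle>0\}$ now shows that

$$\mathrm{val}(F(\lambda X))\le\omega\,(c_R+2R^2/\lambda).\tag{19}$$

**Indistinguishable alternatives.** Fix $0<R'<R$, put $\beta=R'/(\lambda\sqrt{2r})$, and define

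$$\theta_W^\pm=\lambda(U\pm\beta V)(V\pm\beta U)^\top.$$

These matrices have rank $r$, and

$$\ell(\theta_W^\pm)=\pm R'\omega,\qquad\|\theta_W^\pm-\lambda X\|^2=R'^2(1+\beta^2/2).$$

For $\lambda$ large, independently of $d$, (16) places both in $F(\lambda X)$.

Draw $W$ from the rotation-invariant distribution, and let $\mathbb Q^\pm$ be the resulting mixtures of $N_{P_0}(\theta_W^\pm)$. With $W'$ an independent copy,

$$\chi^2\big(\mathbb Q^\pm\,\|\,N_{P_0}(0)\big)=\mathbb E\exp\langle\theta_W^\pm,\theta_{W'}^\pm\rangle-1.$$

We can write $\theta_W^\pm=WM^\pm W^\top$ for $2r\times2r$ matrices $M^\pm$ independent of $d$. The exponent is bounded in absolute value by $\|M^\pm\|_{\rm F}^2\|W^\top W'\|_{\rm op}^2$. Also, $\|W^\top W'\|_{\rm op}\le1$ and $\mathbb E\|W^\top W'\|_{\rm F}^2=4r^2/d$. By bounded convergence, both divergences tend to zero as $d\to\infty$.

For each $d$, these divergences are weakly continuous in the law of $W$. We may therefore choose finitely supported laws for which $\mathrm{TV}(\mathbb Q^+,\mathbb Q^-)\to0$. Under such a law and a uniform sign, every rule has average regret at least

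$$R'\omega\big(1-\mathrm{TV}(\mathbb Q^+,\mathbb Q^-)\big).$$

By Lemma D.2, the finitely many sets $F(\lambda X)$ involved belong to one tie configuration. Combining this bound with (14) and (19) gives

$$\liminf_{d\to\infty}\tau_{\rm loc}(P_0^{(d)})/\omega_d\ge R'-c_R-2R^2/\lambda.$$

Let $\lambda\to\infty$ and then $R'\uparrow R$. ∎
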